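\documentclass{article}
\usepackage{fullpage,amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\vz}{\mathbf{0}}
\newcommand{\vo}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title{Short Proofs of Approximability for Sparse Integer Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give short proofs of the two main theorems of Pritchard and Chakrabarty on sparse integer programs with multiplicity constraints. The first is a $k$-approximation for covering programs with at most $k$ nonzeroes per row. We observe that whenever the obvious rounding of a fractional point fails, the rounded point itself specifies a valid inequality that cuts off the fractional one. No rewriting of constraints and no knapsack-cover inequalities are needed. The second is a $(2k^2+2)$-approximation for packing programs with at most $k$ nonzeroes per column. We prove it by one averaging inequality and one induction, and obtain the better ratio $2k+1$. This algorithm is deterministic, and it determines the integrality gap of the natural linear relaxation to within an additive $2$.
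\end{abstract}

\section{Introduction}
How much work does it take to approximate an integer program whose constraint matrix is sparse? Pritchard and Chakrabarty~\cite{PC} have two main results of this kind, one for covering and one for packing. We reprove both at full strength.

A \emph{covering integer program} (CIP) asks for an integral $x$ minimizing $c\cdot x$ subject to $Ax\ge b$ and $\vz\le x\le d$. A \emph{packing integer program} (PIP) asks for an integral $x$ maximizing $c\cdot x$ subject to $Ax\le b$ and $\vz\le x\le d$. The data are nonnegative rationals written in binary, except that each $d_j$ is a nonnegative integer or $+\infty$. The bounds $x\le d$ are the \emph{multiplicity constraints}. The matrix $A$ has rows $a_1,\dots,a_m$ and columns $A_1,\dots,A_n$. We write $\supp(v)$ for the set of nonzero coordinates of $v$, and $e_j$ for the $j$th unit vector. A program is \emph{$k$-row-sparse} ($k$-RS) if $|\supp(a_i)|\le k$ for all $i$, and \emph{$k$-column-sparse} ($k$-CS) if $|\supp(A_j)|\le k$ for all $j$. The integer $k\ge1$ need not be a constant. An $\alpha$-approximation is a feasible solution whose value is within a factor $\alpha\ge1$ of the optimum $\OPT$.

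\subsection{$k$-Row-Sparse Covering IPs}
Hochbaum~\cite{Ho82} and Bar-Yehuda \& Even~\cite{BE81} gave $k$-approximations for set cover with frequency at most $k$. Carr et al.~\cite{CFLP} obtained this ratio for all $k$-RS CIPs with $d=\vo$. The general case is the first main result of~\cite{PC}, and was proved independently by Koufogiannakis \& Young~\cite{KY}.

\begin{theorem}\label{thm:cover}
Given a feasible $k$-RS CIP with arbitrary multiplicity constraints, one can compute a $k$-approximation in deterministic polynomial time.
\end{theorem}

The proof in~\cite{PC} rounds a fractional point $x$ to $\min\{d,\lfloor kx\rfloor\}$, coordinate by coordinate. To make the result feasible, it first replaces each row by an equivalent ``roundable'' row, found by a case analysis. It then adds knapsack-cover inequalities and runs the round-or-cut method of Carr et al. In Section~\ref{sec:cover} we keep the rounding map and round-or-cut, and replace everything else by a single short lemma. Our inequalities are elementary disjunctive cuts in the sense of Balas~\cite{Balas}; for $d=\vo$ they are the classical cover inequalities. The point is that they suffice for this rounding map, and the argument never examines the size of a coefficient.

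The simplest earlier proof we know is the greedy one in~\cite{KY}. That paper analyzes a continuous process (Algorithm~1), proves the guarantee again for a range of discrete step sizes (Algorithm~2), and then develops a step rule for integer programs (\S7.2), which yields nearly linear time. Its \S6 also studies inequalities derived from a single constraint. For readers who prefer to avoid the ellipsoid method, Section~\ref{sec:greedy} shows that the second and third stages are unnecessary for Theorem~\ref{thm:cover}: the process can be run with integer payments and one binary search per row. The algorithmic idea and the charging argument in that subsection are those of~\cite{KY}, and we add only the discretization.

\subsection{$k$-Column-Sparse Packing IPs}
The second main result of~\cite{PC} is a $(2k^2+2)$-approximation for $k$-CS PIPs. It uses iterated LP relaxation to find an overloaded solution, which is then split by colouring a conflict digraph. As reported there, Chekuri, Ene and Korula had also found this $O(k^2)$ method. The simplest later proof we know is the $8k$-approximation of Bansal et al.~\cite{BKNS}, by random sampling and alteration. It needs derandomization to become deterministic, and $8k\le 2k^2+2$ holds only for $k\ge4$. With a strengthened LP, the same authors obtained a randomized ratio of $\mathrm{e}k+o(k)$, which Brubach et al.~\cite{BSSX} improved to $2k+O(k^{0.8}\operatorname{polylog}k)$.

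In Section~\ref{sec:pack} we prove the following. It implies the result of~\cite{PC}, since $2k+1<2k^2+2$ for every $k\ge1$.

\begin{theorem}\label{thm:pack}
Given a $k$-CS PIP with arbitrary multiplicity constraints and finite optimum, one can compute a $(2k+1)$-approximation in deterministic polynomial time.
\end{theorem}

To our knowledge this ratio is new for general $k$. The algorithm solves the natural LP once. It uses no extreme points, colouring or randomness, and does not distinguish large entries from small ones.

The method is the \emph{fractional local ratio} technique of Bar-Yehuda et al.~\cite{BHNSS}, from whom we also take the idea of choosing a variable by averaging a quadratic form. The closest applications are those of Chan \& Lau~\cite{CL} to hypergraph matching and, with ordinary local ratio, of Parekh \& Pritchard~\cite{PP}. The latter simplify the $2k$-approximation of Parekh~\cite{Parekh} for the case in which the nonzeroes of each column are equal. There the variables have a common order by size, whereas in general a variable can be large in one row and small in another. Our contribution is a weight function that needs no such order: two variables $j,\ell$ sharing row $i$ charge each other the symmetric amount $A_{ij}+A_{i\ell}$.

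\subsection{Summary}
Table~\ref{tab} compares the proofs. The only outside tools we use are the ellipsoid method and polynomial-time linear programming. We do not revisit the secondary results of~\cite{PC} on $k=2$, high width and hardness.

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|l|}
\hline
 & Ingredients in~\cite{PC} & Ingredients here\\
\hline
$k$-RS covering & roundability, row replacement, & one family of cuts, ellipsoid\\
 & knapsack covers, ellipsoid & (or greedy with binary search)\\
\hline
$k$-CS packing & iterated relaxation, extreme points, & one LP, averaging, induction;\\
 & digraph colouring; ratio $2k^2+2$ & ratio $2k+1$\\
\hline
\end{tabular}
\caption{What the proofs of the two main results use.}\label{tab}
\end{table}

\section{$k$-Approximation for $k$-Row-Sparse CIPs}\label{sec:cover}
Clear denominators so that $A,b,c$ are integral. A variable with value $\max_i b_i$ then satisfies every row containing it, so we may lower each larger $d_j$ to this value without changing $\OPT$. Now $d$ is finite, and is itself a feasible solution.

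If an integral point violates a row, then every feasible solution must exceed that point in some variable of the row. We write this as a linear inequality.

\begin{defn}
Let $z$ be integral with $\vz\le z\le d$ and $a_i\cdot z<b_i$. The \emph{cut} of $(i,z)$ is
\begin{equation}\label{eq:cut}
\sum_{j\in\supp(a_i):\ z_j<d_j}\frac{x_j}{z_j+1}\ \ge\ 1.
\end{equation}
\end{defn}

\begin{lem}\label{lem:cut}
\emph{(a)} Every feasible integral solution satisfies every cut.

\emph{(b)} If $x\ge\vz$ and its rounding $z=\min\{d,\lfloor kx\rfloor\}$ violates row $i$, then $x$ violates the cut of $(i,z)$.
\end{lem}
\begin{proof}
(a) A feasible integral $x$ has $a_i\cdot x>a_i\cdot z$, so $z_j+1\le x_j\le d_j$ for some $j\in\supp(a_i)$. This $j$ alone contributes at least $1$ to~\eqref{eq:cut}.

(b) If $z_j<d_j$ then $z_j=\lfloor kx_j\rfloor$, so $x_j/(z_j+1)<1/k$. The sum in~\eqref{eq:cut} has at most $k$ terms.
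\end{proof}

For example, let $k=2$ and consider $9x_1+9x_2\ge10$ with large $d$. The point $(0.9,0.3)$ satisfies this row, but rounds to the infeasible point $(1,0)$. The resulting cut $x_1/2+x_2\ge1$ excludes it.

Let $P$ be the polytope defined by $\vz\le x\le d$ and all the cuts. By Lemma~\ref{lem:cut}, $P$ is a relaxation of the CIP, and each of its points rounds to a feasible solution of at most $k$ times the cost. So its integrality gap is at most $k$, the bound obtained in~\cite{PC} for the modified knapsack-cover LP. What remains is the standard round-or-cut procedure~\cite{CFLP}, which we spell out using the following form of the ellipsoid method.

\begin{fact}[{\cite[\S6.4]{GLS}}]\label{fact:ell}
Let $Q\subseteq\mathbb{R}^n$ be a polytope defined by rational inequalities, each of encoding length at most $\varphi$. Suppose an oracle, given a rational point, either confirms that it lies in $Q$ or returns one of these inequalities that it violates. There is a deterministic algorithm that finds a point of $Q$ or reports $Q=\varnothing$, with time and number of queries polynomial in $n$ and $\varphi$.
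\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
For an integer $T\in[0,c\cdot d]$, run this algorithm on $Q=\{x\in P: c\cdot x\le T\}$. Each cut has polynomial encoding length because $z\le d$. If a query $x$ violates $\vz\le x\le d$ or $c\cdot x\le T$, return the violated inequality. Otherwise round $x$ to $z$. If $z$ is feasible, stop the run and output $z$; if not, return the cut from Lemma~\ref{lem:cut}(b). Should the algorithm finish with a point of $Q$, output the rounding of that point.

All answers given are correct oracle answers, so the run takes polynomial time. It either outputs a feasible solution of cost at most $kT$, or reports $Q=\varnothing$, in which case $T<\OPT$ by Lemma~\ref{lem:cut}(a).

Now use binary search on $T$, maintaining integers $L<U$ such that $L<\OPT$ and a solution of cost at most $kU$ is known. Start from $L=-1$, $U=c\cdot d$ and the solution $d$. When $U=L+1$ we have $U\le\OPT$, since $\OPT$ is an integer.
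\end{proof}

\subsection{Avoiding the Ellipsoid Method}\label{sec:greedy}
Here is the integer form of the greedy process of Koufogiannakis \& Young~\cite[Algorithm~1]{KY}. It relies only on the normalization in the first paragraph of this section.

\begin{proof}[Second proof of Theorem~\ref{thm:cover}]
For a vector $p$ of nonnegative integer \emph{payments}, let $z(p)_j$ be the largest integer $u\le d_j$ with $c_ju\le p_j$. Start with $p=\vz$. For $i=1,\dots,m$, add the same integer $t_i\ge0$ to every $p_j$ with $j\in\supp(a_i)$, taking $t_i$ as small as possible so that $z(p)$ satisfies row $i$. Since $z(p)$ is monotone in $p$ and $t_i=c\cdot d$ is large enough, binary search finds $t_i$ in polynomial time. By monotonicity the final $z(p)$ is feasible, and we output it.

Let $y$ be an optimal solution, and consider $p$ just after a step with $t_i>0$. Adding $t_i-1$ would have left row $i$ violated, hence would have left some $j\in\supp(a_i)$ with value below $y_j$. For this $j$ we have $p_j-1<c_jy_j$, that is, $p_j\le c_jy_j$. Charge $t_i$ to $j$. Every amount charged to $j$ is also added to $p_j$, and $p_j\le c_jy_j$ just after the last such charge. So $j$ is charged at most $c_jy_j$ in total, and at the end
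\[
c\cdot z(p)\ \le\ \sum_j p_j\ \le\ k\sum_i t_i\ \le\ k\,(c\cdot y).\qedhere
\]
\end{proof}

\section{Column-Sparse Packing Integer Programs}\label{sec:pack}
Delete each variable with $d_j=0$ or with $A_{ij}>b_i$ for some $i$, as it is zero in every feasible integral solution. A variable with a zero column can be optimized separately, so remove these too. Then discard the zero rows and scale the others. We may thus assume that $b=\vo$, that all $A_{ij}\le1$, that $d\ge\vo$, and that no column is zero. Let
\[
K=\{x\in\mathbb{R}^n: Ax\le\vo,\ \vz\le x\le d\}
\]
be the polytope of the natural linear relaxation.

Write $s_i(x)=\sum_{\ell\in\supp(a_i)}x_\ell$. Thus $a_i\cdot x$ is the load that $x$ puts on row $i$, and $s_i(x)$ is the number of items making up that load. For each variable $j$, define a nonnegative weight vector $w^j$ by
\begin{equation}\label{eq:w}
w^j\cdot x\ =\ \frac{x_j}{d_j}+\sum_{i\in\supp(A_j)}\bigl(a_i\cdot x+A_{ij}\,s_i(x)\bigr),
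\end{equation}
where $1/\infty=0$. Note that $w^j_j>0$. The next lemma says that an integral solution with no room for $j$ has large $w^j$-weight, while a fractional solution has small $w^j$-weight for some $j$ that it uses.

\begin{lem}\label{lem:w}
\emph{(a)} If $z\in K$ is integral and $z+e_j\notin K$, then $w^j\cdot z\ge1$.

\emph{(b)} If $x\in K$ is nonzero, then $w^j\cdot x\le 2k+1$ for some $j\in\supp(x)$.
\end{lem}
\begin{proof}
(a) If $z_j=d_j$, the first term of~\eqref{eq:w} equals $1$. Otherwise $a_i\cdot z+A_{ij}>1$ for some $i\in\supp(A_j)$. As $A_{ij}\le1$, we have $a_i\cdot z>0$, so $s_i(z)\ge1$ by integrality. Hence the term of row $i$ in~\eqref{eq:w} exceeds $1$.

(b) Multiply~\eqref{eq:w} by $x_j$ and sum over $j$. Each of the two terms for row $i$ sums to $(a_i\cdot x)\,s_i(x)$, so
\[
\sum_j x_j\,(w^j\cdot x)
=\sum_j\frac{x_j^2}{d_j}+2\sum_i(a_i\cdot x)\,s_i(x)
\le\sum_j x_j+2\sum_i s_i(x)
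\le(2k+1)\sum_j x_j.
\]
The first inequality uses $x\in K$. The second holds because each $x_j$ occurs in at most $k$ of the sums $s_i(x)$. So a weighted average of the numbers $w^j\cdot x$ over $j\in\supp(x)$ is at most $2k+1$.
\end{proof}

The rest is the usual fractional local ratio induction~\cite{BHNSS}.

\begin{proof}[Proof of Theorem~\ref{thm:pack}]
Put $\rho=2k+1$. Given a rational $x\in K$ and a rational vector $c$, with entries of either sign, we construct an integral $z\in K$ with $c\cdot x\le\rho\,(c\cdot z)$. Applying this to an optimal solution of the linear relaxation gives the theorem.

We use induction on $|\supp(x)|$. If $x=\vz$, take $z=\vz$. Otherwise choose $j$ as in Lemma~\ref{lem:w}(b), and let $x'\in K$ be $x$ with its $j$th coordinate set to zero. If $c_j\le0$ then $c\cdot x\le c\cdot x'$, so the answer for $(x',c)$ will do. If $c_j>0$, let
\[
t=c_j/w^j_j>0\qquad\text{and}\qquad c'=c-t\,w^j,
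\]
so that $c'_j=0$. Take the answer $z'$ for $(x',c')$, and raise its $j$th coordinate to the largest integer that keeps it in $K$. Call the result $z$. Since $c'_j=0$,
\[
c'\cdot x=c'\cdot x'\le\rho\,(c'\cdot z')=\rho\,(c'\cdot z).
\]
By the choice of $j$ and Lemma~\ref{lem:w}(a),
\[
w^j\cdot x\le\rho\le\rho\,(w^j\cdot z).
\]
Adding $t$ times the second inequality to the first gives $c\cdot x\le\rho\,(c\cdot z)$.

There are at most $n$ recursive calls, each using polynomially many arithmetic operations. To bound the size of the numbers, scale $c$ to be integral and let $N$ be a common denominator of all the $w^j$. In place of $c'$ we may pass its positive multiple $N(w^j_j\,c-c_j\,w^j)$. This vector is integral, and its bit length exceeds that of $c$ by at most a fixed polynomial in the input size. So the running time is polynomial.
\end{proof}

\subsection{Integrality Gap Bounds}
The proof compares $z$ with the optimum over $K$. Hence the natural relaxation of a $k$-CS PIP has integrality gap at most $2k+1$ whenever $A_{ij}\le b_i$ for all $i,j$. Bansal et al.~\cite{BKNS} give such instances with gap approaching $2k-1$, even for their strengthened relaxation. The worst-case gaps of both relaxations therefore lie between $2k-1$ and $2k+1$.

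\section{Open Problems}
It would be interesting to know whether the packing gap is exactly $2k-1$ for every $k\ge2$. Lemma~\ref{lem:w}(b) holds at every nonzero point of $K$, and extreme points may allow a better choice of $j$. We also do not know whether the ratio $2k+1$ can be reached without solving a linear program, as the ratio $2k$ can when the nonzeroes of each column are equal~\cite{PP}.

\end{document}
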